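\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\title{The price of a small restricted Lipschitz constant in sparse recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized projected gradient descent recovers a model set with a linear rate when $\delta\beta<1$, where $\delta$ is a restricted isometry constant of the measurements and $\beta$ is the restricted Lipschitz constant of the projection. On the set of $k$-sparse vectors of $\R^N$, no projection brings $\beta$ close to $1$. We ask whether this can be achieved by enlarging the model, and at what cost. We show that $\beta$ can be made arbitrarily close to $1$, and that the best enlargement needs as many measurements as a sparse model of sparsity $k\exp\big((\kappa+o(1))/\sqrt{\beta^2-1}\big)$, where $\kappa=\frac\pi2\max_{r>1}\frac{\log r}{\sqrt{r-1}}\approx1.264$. As a consequence, over all models containing the sparse vectors, all projections and all matrices, the least number of measurements compatible with $\delta\beta<1$ is $(\kappa^2+o(1))N/\log^2(N/k)$. Finite unions of subspaces need more than $N/2$. The proofs rest on a dimension-free description of the optimal restricted Lipschitz constant by the distance from barycenters to the model.
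\end{abstract}

\section{Introduction}

We study the recovery of a vector $\hat x\in\R^N$ from observations
\[
y=A\hat x,\qquad A\in\R^{m\times N},
\]
when $\hat x$ belongs to the set $\Sigma_k$ of vectors with at most $k$ non-zero entries. A recovery algorithm need not use $\Sigma_k$ itself as its model: uniform recovery of any set $\Gamma\supset\Sigma_k$ solves the problem. This is also the situation of a learned projection. Its training asks that certain signals be fixed points, and the rest of its fixed point set is free.

Traonmilin, Aujol and Guennec \cite{TAG} measure the quality of a projection by its restricted Lipschitz constant, and optimize this constant for a fixed model. For $\Sigma_k$, they prove that hard thresholding has constant at most $\frac{1+\sqrt5}2$, and that no choice of projections does better uniformly in $k$. We let the model vary as well.

\begin{center}
\emph{How large must a model containing the sparse vectors be, if it admits a projection\\ with restricted Lipschitz constant close to $1$?}
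\end{center}

\subsection{The recovery condition for generalized projected gradient descent}

A generalized projection onto $\Gamma$ is a possibly set-valued map $P$ from $\R^N$ to $\Gamma$. Following \cite{TAG}, let $\beta_\Gamma(P)$ and $\delta_\Gamma(\mu A^TA)$ be the smallest $\beta$ and $\delta$ such that
\[
\|P(z)-x\|\le\beta\|z-x\|\quad(z\in\R^N,\ x\in\Gamma),\qquad
\|(I-\mu A^TA)h\|\le\delta\|h\|\quad(h\in\Gamma-\Gamma).
\]
By \cite[Theorem 2.1]{TAG}, the iterates $x_{n+1}=P(x_n)-\mu A^T(AP(x_n)-y)$ of generalized projected gradient descent (GPGD) satisfy $\|x_n-\hat x\|\le(\delta\beta)^n\|x_0-\hat x\|$ for every $\hat x\in\Gamma$.

The constant $\delta$ is more demanding than the classical restricted isometry constant. If $\Pi$ is the orthogonal projector onto the row space of $A$, then $(I-\Pi)(I-\mu A^TA)=I-\Pi$. Hence
\begin{equation}\label{eq:Pi}
\|\Pi h\|^2\ge(1-\delta^2)\|h\|^2\qquad(h\in\Gamma-\Gamma).
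\end{equation}
When $\Gamma\supset\Sigma_k$, summing over the canonical basis gives $m\ge(1-\delta^2)N$. Therefore
\begin{equation}\label{eq:ratio}
\delta\beta<1\quad\Longrightarrow\quad m>(1-\beta^{-2})N .
\end{equation}
So the guarantee covers strong undersampling only if $\beta$ is close to $1$.

\subsection{Contributions}

Our results involve the constants
\[
c_\star:=\max_{r>1}\frac{\log r}{\sqrt{r-1}}\approx0.8047,\qquad \kappa:=\frac\pi2\,c_\star\approx1.264 .
\]
The maximum is attained at $r_\star\approx4.92$. Throughout, we write $\beta^2=1+\alpha^2$.

\begin{itemize}
\item In Section~\ref{sec:geom}, we show that the golden ratio is a lower bound for the orthogonal projection onto every non-linear finite union of subspaces. We then characterize the sets whose optimal restricted Lipschitz constant is close to $1$, through a quantity that we call the convexity defect.

\item In Section~\ref{sec:lower}, we prove that a model containing $\Sigma_k$ with constant $\sqrt{1+\alpha^2}$ needs at least of the order of $K\log(eN/K)$ measurements for a stable embedding, where
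\[
K=\min\big\{N,\ k\,e^{(\kappa+o(1))/\alpha}\big\}\qquad(\alpha\to0).
\]

\item In Section~\ref{sec:upper}, we construct a model that attains this bound, with the same constant $\kappa$. Both results are uniform in $k$ and $N$.

\item In Section~\ref{sec:gpgd}, we deduce that the least $m$ for which $\delta\beta<1$ can certify the recovery of $\Sigma_k$ is $(\kappa^2+o(1))N/\log^2(N/k)$.
\end{itemize}

\subsection{Related work}

The framework of \cite{TAG} has been extended to noise and model errors \cite{JTA} and to regularization by denoising \cite{TA}. In \cite{JTN}, the restricted Lipschitz constant of a learned projection is controlled by driving it towards an orthogonal projection. These analyses take the model as given. A dependence on the undersampling ratio related to \eqref{eq:ratio} appears in \cite{GD} for approximate projections.

The closest results concern thresholding at a relaxed sparsity level $K\gg k$ \cite{SL,LB}. Shen and Li \cite{SL} show that it expands distances to $k$-sparse vectors by a factor $1+O(\sqrt{k/K})$, which is a polynomial price. This bound does not hold for the other points of the range $\Sigma_K$, so it is not a restricted Lipschitz constant of that model. Similarly, the encoder-decoder pairs obtained from Kirszbraun's theorem in \cite{CDPW} need not fix their own range. We find that the price becomes exponential once the inequality is required on the whole range.

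Several of our tools have antecedents. The convexity defect is a variant of Michael's paraconvexity \cite{Mi}, with a standard deviation in place of a radius. Slow logarithmic spirals are classical examples of near-isometries \cite{Jo}. They give the distortion $1+\Theta(1/\log^2(1/\varepsilon))$ for extensions of near-isometries of the line in \cite{MMMR}, and their coordinatewise use is inspired by the Kalton--Peck map \cite{KP}. The logarithmic accumulation of errors under repeated averaging is also familiar from the theory of twisted sums \cite{KP}. Our bound on the support of a Lasso solution is a standard argument \cite{BRT}. To our knowledge, the trade-off studied here has not been considered before.

\subsection{Notation, definitions and preliminaries}

All spaces are real and finite-dimensional. We write $\|\cdot\|$ for the Euclidean norm, $d(z,\Gamma)$ for the distance to $\Gamma$, and $P_\Gamma^\perp$ for the set-valued nearest point map. A cone is a set stable under multiplication by positive scalars. The constants in $O(\cdot)$ are absolute. If $\beta_\Gamma(P)<\infty$, then $P(z)=z$ on the closure of $\Gamma$, so $\Gamma$ is closed.

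Random vectors take finitely many values, and $\sigma(X)^2:=\E\|X-\E X\|^2$.

\begin{definition}[Convexity defect]
For a non-empty closed set $\Gamma$, $\df(\Gamma)$ is the smallest $\alpha\ge 0$ such that $d(\E X,\Gamma)\le\alpha\,\sigma(X)$ for every random vector $X$ with values in $\Gamma$.
\end{definition}

We always have $\df(\Gamma)\le1$, and $\df(\Gamma)=0$ exactly when $\Gamma$ is convex.

We use two standard facts about a matrix $G\in\R^{n\times N}$ with independent $\mathcal N(0,1/n)$ entries \cite[Chapter 9]{FR}. Each holds with probability at least $0.9$.
\begin{itemize}
\item[(G1)] Let $S$ be a union of at most $e^d$ subspaces of dimension at most $d$, with $d\ge1$. If $\eta\in(0,1)$ and $n\ge C_0d/\eta^2$, then $|\|Gh\|^2-\|h\|^2|\le\eta\|h\|^2$ on $S$. Here $C_0$ is absolute.
\item[(G2)] If $n\le N$, the $n$ singular values of $\sqrt n\,G$ are within $\sqrt n+3$ of $\sqrt N$.
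\end{itemize}

\section{On models with a small restricted Lipschitz constant}\label{sec:geom}

\subsection{Finite unions of subspaces}

We first show that adding finitely many subspaces to $\Sigma_k$ cannot bring the constant close to $1$, unless the result is all of $\R^N$.

\begin{lemma}\label{lem:union}
Let $\Gamma$ be a finite union of linear subspaces that is not a subspace. Then $\beta_\Gamma(P)\ge\sqrt2$ for every generalized projection $P$, and $\beta_\Gamma(P_\Gamma^\perp)\ge\frac{1+\sqrt5}2$.
\end{lemma}

\begin{proof}
Write $\Gamma=\bigcup_iV_i$ with no $V_i$ contained in another. Let $W$ be a pairwise intersection of maximal dimension. The $V_i$ containing $W$ have the form $W\oplus V_i'$, where the $V_i'\perp W$ are non-zero and meet pairwise in $\{0\}$. Choose $w\in W$ at distance more than $2$ from all the other $V_i$. Choose unit vectors $a,b$ in distinct $V_i'$ with the smallest angle $2\theta\in(0,\pi/2]$, and let $z$ be their unit bisector.

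We may assume $\beta_\Gamma(P)\le2$. Then $P(w+z)$ lies in some $W\oplus V_i'$, and by symmetry we may assume $b\notin V_i'$. For $x=w+b/\cos\theta$, we have $\|P(w+z)-x\|\ge\sin2\theta/\cos\theta$ and $\|w+z-x\|=\tan\theta$. Hence $\beta_\Gamma(P)\ge2\cos\theta\ge\sqrt2$.

By minimality of $\theta$, no $V_i'$ makes an angle less than $\theta$ with $z$. Thus $u=w+a\cos\theta\in P_\Gamma^\perp(w+z)$. For $x=w+(\cos\theta+t\sin\theta)b$ with $t=\frac{\sqrt5-1}2$,
\[
\frac{\|u-x\|^2}{\|w+z-x\|^2}=\frac{2+2\cos2\theta+2t\sin2\theta+t^2}{1+t^2}\ge\frac{2+2t+t^2}{1+t^2}=\frac{3+\sqrt5}2.\qedhere
\]
\end{proof}

\subsection{The convexity defect determines the optimal constant}

\begin{lemma}\label{lem:def}
Let $\Gamma$ be non-empty and closed.
\begin{enumerate}
\item For every generalized projection $P$, $\ 1+\df(\Gamma)^2\le\beta_\Gamma(P)^2$, provided $\Gamma$ is not a singleton.
\item Dilates and finite Cartesian powers of $\Gamma$ have defect at most $\df(\Gamma)$.
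\item For every random vector $W$, $\ d(\E W,\Gamma)\le\df(\Gamma)\,\sigma(W)+2\big(\E\,d(W,\Gamma)^2\big)^{1/2}$.
\item If $\Psi$ is linear and $|\|\Psi h\|^2-\|h\|^2|\le\eta\|h\|^2$ on $\Gamma-\Gamma$ with $\eta<1$, then $\Psi\Gamma$ is closed and $1+\df(\Psi\Gamma)^2\le\frac{1+\eta}{1-\eta}(1+\df(\Gamma)^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the identity $\E\|u-X\|^2=\|u-\E X\|^2+\sigma(X)^2$. For item 1, take $z=\E X$ and average $\|P(z)-X\|^2\le\beta^2\|z-X\|^2$. Item 2 holds because squared distances and variances add over factors. For item 3, apply the definition to a nearest point of $\Gamma$ to $W$ and use $\df(\Gamma)\le1$. For item 4, note that $1+\df(\Gamma)^2$ is the smallest $c\ge1$ such that $\min_{u\in\Gamma}\E\|u-X\|^2\le\frac c2\E\|X-X'\|^2$ for all $X$ in $\Gamma$, with $X'$ an independent copy. This involves only distances between points of $\Gamma$.
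\end{proof}

Item 1 is asymptotically an equality for the optimal projection, in every dimension.

\begin{theorem}[Projections onto nearly convex sets]\label{th:proj}
For every $\eta\in(0,1)$ there is $\alpha_0>0$ with the following property. If $0<\alpha\le\alpha_0$ and $\df(\Gamma)\le(1-\eta)\alpha$, then some generalized projection onto $\Gamma$ satisfies $\beta_\Gamma(P)^2\le1+\alpha^2$.
\end{theorem}

\begin{proof}
Put $a=(1-\eta/2)\alpha$ and $c=1+a^2$, so that $\df(\Gamma)\le(1-\eta/2)a$. Let $P$ be the identity on $\Gamma$. Fix $z\notin\Gamma$ and let $d=d(z,\Gamma)$. As in \cite{TAG}, consider
\[
\Phi(p)=\max_{x\in\Gamma}\big(\|p-x\|^2-c\|z-x\|^2\big).
\]
Since $c>1$, maximizers exist and stay bounded when $p$ does. So $\Phi$ is convex, and $\partial\Phi(p)$ is the convex hull of the vectors $2(p-x)$ with $x$ a maximizer. We have $\Phi(z)<0$. The closed convex set $C=\{\Phi\le0\}$ lies within distance $(1+\sqrt c)d\le3d$ of $z$.

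Let $(u,p)\in\Gamma\times C$ minimize $t=\|u-p\|$, so that $t\le d$. We claim that $t\le a^3d$. Then $P(z):=u$ satisfies $\|u-x\|\le(\sqrt c+a^3)\|z-x\|$ for all $x\in\Gamma$, and $(\sqrt c+a^3)^2\le1+\alpha^2$ for small $\alpha$.

Suppose that $t>a^3d$. The point $p$ is the projection of $u$ onto $C$, so $\Phi(p)=0$ and $u-p$ is a positive multiple of an element of $\partial\Phi(p)$. Hence $p$ lies on a segment $[u,b]$, where $b=\E X$ and $X\in\Gamma$ satisfies $\|p-X\|^2=c\|z-X\|^2$. Taking expectations gives
\[
\|p-b\|^2=a^2\sigma(X)^2+c\|z-b\|^2 .
\]
Let $\ell=\|b-u\|=t+\|p-b\|$. The first term shows that $a\sigma(X)\le\ell$, so some $x_0\in\Gamma$ has $\|x_0-b\|\le(1-\eta/2)\ell$. The second shows that $\|p-b\|\le3d+\|p-b\|/\sqrt c$, so $\ell=O(d/a^2)$. The least integer $j\ge0$ with $2^{-j}\ell\le t$ is therefore $O(\log(1/a))$.

Let $x_{i+1}$ be a nearest point of $\Gamma$ to $(u+x_i)/2$, and put $g_i=2^i(x_i-u)$. The defect bound gives $\|g_{i+1}-g_i\|\le a\|g_i\|$. Since $\|g_0\|\le2\ell$, for small $\alpha$ we get
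\[
\|g_j-(b-u)\|\le(1-\eta/2)\ell+2\ell\big((1+a)^j-1\big)<\ell .
\]
The point $u+2^{-j}(b-u)$ is at distance $t-2^{-j}\ell$ from $p$, and at distance less than $2^{-j}\ell$ from $x_j$. Thus $\|x_j-p\|<t$, which contradicts the choice of $(u,p)$.
\end{proof}

\section{On the size of nearly convex models containing sparse vectors}\label{sec:lower}

A nearly convex model containing $\Sigma_k$ contains points close to averages of sparse vectors. We average repeatedly and follow the angle between these points and the exact averages. The model stays large as long as this angle is below $\pi/2$.

Let $\xi_1,\xi_2,\dots$ be independent and uniform on $\{\pm e_1,\dots,\pm e_N\}$, and let $S_n=\xi_1+\dots+\xi_n$. Then $\E S_n=0$, $\E\|S_n\|^2=n$ and $\E\|S_n\|^4\le3n^2$. A \emph{statistic of order $n$} is a non-constant symmetric function $U$ of $\xi_1,\dots,\xi_n$ with values in $\Gamma$. Its \emph{angle} is the angle between $U-\E U$ and $S_n$ for the inner product $\E\langle\cdot,\cdot\rangle$.

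\begin{lemma}\label{lem:angle}
Let $\df(\Gamma)\le\alpha$ with $\alpha>0$, and let $U$ be a statistic of order $n$ and angle $\theta$. Let $n'=rn$ be an integer with $r\ge2$. If $\theta':=\theta+\arcsin(\alpha\sqrt{r-1})\le\arccos\alpha$, there is a statistic of order $n'$ and angle at most $\theta'$.
\end{lemma}

\begin{proof}
After a dilation, $\sigma(U)=1$. Let $M$ be the average of $U(\xi_I)$ over the $n$-element subsets $I$ of $\{1,\dots,n'\}$. Hoeffding's variance bound for U-statistics \cite[Theorem 5.2]{Ho}, applied to each coordinate, states that $\sigma(M)^2\le\frac n{n'}\sigma(U)^2$. Moreover $\E\langle M,S_{n'}\rangle=\E\langle U,S_n\rangle=\sqrt n\cos\theta$. So $f=\sqrt r(M-\E M)$ has component $\cos\theta$ along the unit vector $S_{n'}/\sqrt{n'}$, and an orthogonal part of norm $t\le\sin\theta$.

Let $U'$ be a nearest point of $\Gamma$ to $M$, chosen as a function of $M$. Apply the defect bound to the average over $I$ and take expectations. This gives $\E\|U'-M\|^2\le\alpha^2(1-\sigma(M)^2)$. With $f'=\sqrt r(U'-\E U')$, and since $r\ge2$,
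\[
\|f'-f\|_{L^2}\le\alpha\sqrt{r-1+\sin^2\theta-t^2}\le\alpha\sqrt{r-1}+\alpha(\sin\theta-t).
\]
For $g\in L^2$ with component $g_\parallel$ along $S_{n'}/\sqrt{n'}$ and orthogonal part $g_\perp$, set $\psi(g)=g_\parallel\sin\theta'-\|g_\perp\|_{L^2}\cos\theta'$. The function $\psi$ is $1$-Lipschitz, and
\[
\psi(f)=\sin(\theta'-\theta)+(\sin\theta-t)\cos\theta'\ge\|f'-f\|_{L^2}.
\]
Hence $\psi(f')\ge0$. Also $f'\ne0$, because $\psi(f)<\|f\|_{L^2}$. So $U'$ has angle at most $\theta'$.
\end{proof}

A statistic whose angle is bounded away from $\pi/2$ takes many well-separated values.

\begin{lemma}\label{lem:pack}
Let $\gamma\in(0,1]$, $R=128/\gamma^2$, $\eta=(\gamma/(12R))^2$ and $n\le\eta N$. Suppose that $\E U=0$, $\sigma(U)=1$ and $\E\langle U,S_n\rangle\ge\gamma\sqrt n$. Then the values of $U$ of norm at most $R$ contain a $\gamma/4$-separated set $F$ with $\log|F|\ge\eta n\log(N/n)$.
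\end{lemma}

\begin{proof}
Let $F$ be a maximal such separated set. Then $d(U,F)\le\gamma/4$ if $\|U\|\le R$, and $d(U,F)\le2\|U\|$ otherwise. By the H\"older and Chebyshev inequalities,
\[
\E\max_{u\in F}\langle u,S_n\rangle\ge\gamma\sqrt n-\frac\gamma4\sqrt n-2(3n^2)^{1/4}R^{-1/2}\ge\frac\gamma2\sqrt n .
\]
Put $j=\eta n$ and $\nu=R/\sqrt j$, so that the right-hand side equals $6R\sqrt j$. Split each $u\in F$ as $u^\sharp+u^\flat$, where $u^\sharp$ keeps the entries of modulus larger than $\nu$. There are at most $j$ of them.

Let $n_i$ count the $\xi_l$, $l\le n$, equal to $\pm e_i$, and let $Z=\sum_in_i(n_i-1)$. Then $\E Z\le n^2/N\le j$. As $n_i^2\le1+2n_i(n_i-1)$,
\[
\E\max_{u\in F}\langle u^\sharp,S_n\rangle\le R\,\E\sqrt{j+2Z}\le2R\sqrt j .
\]
With $t=\nu^{-1}\log(N/n)$, we have
\[
\log\E e^{t\langle u^\flat,S_n\rangle}\le\frac nN\sum_i\big(\cosh(tu_i^\flat)-1\big)\le\frac nN\,\frac{R^2}{\nu^2}\,e^{t\nu}=j .
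\]
Hence $\E\max_F\langle u^\flat,S_n\rangle\le(j+\log|F|)/t\le R\sqrt j+t^{-1}\log|F|$. Combining the three bounds gives $\log|F|\ge3R\sqrt j\,t=3j\log(N/n)$.
\end{proof}

The usual volume argument would now lose the logarithm of the distortion of $A$. Near convexity removes this loss, which matters in Section~\ref{sec:gpgd}.

\begin{lemma}\label{lem:vol}
Let $q\in(0,1]$, $0<\alpha\le q/8$ and $\df(\Gamma)\le\alpha$. Suppose that $A\in\R^{m\times N}$ satisfies
\begin{equation}\label{eq:embed}
\tfrac\alpha2\|h\|\le\|Ah\|\le\|h\|\qquad(h\in\Gamma-\Gamma).
\end{equation}
Then every $q$-separated set $F\subset\Gamma$ of diameter at most $1$ has $\log|F|\le6m\log(4/q)$.
\end{lemma}

\begin{proof}
Let $\lambda=q/4$, and let $J\ge1$ be the largest integer with $\lambda^J\ge2\alpha$. Fix $f\in F$ and consider the convex combinations
\[
(1-\lambda)\sum_{j=0}^{J-1}\lambda^jf_j+\lambda^Jf,\qquad f_0,\dots,f_{J-1}\in F .
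\]
If two sequences first differ at $j$, the combinations are at distance at least $\lambda^j((1-\lambda)q-\lambda)\ge2\lambda^J$. Each combination is within $\alpha$ of $\Gamma$. So $\Gamma$ contains $|F|^J$ points that are $\lambda^J$-separated and within distance $2$ of $f$. Their images under $A$ are separated by $\alpha\lambda^J/2>\lambda^{2J+1}/4$. Comparing volumes in $\R^m$ gives $|F|^J\le(17\lambda^{-2J-1})^m\le\lambda^{-6Jm}$.
\end{proof}

\begin{theorem}[Lower bound]\label{th:lower}
For every $\varepsilon\in(0,1)$ there are $\alpha_0,c>0$ such that the following holds for $0<\alpha\le\alpha_0$ and $1\le k\le N$. Let $\Gamma\supset\Sigma_k$ admit a generalized projection with $\beta_\Gamma(P)^2\le1+\alpha^2$, and let $A\in\R^{m\times N}$ satisfy \eqref{eq:embed}. Then
\[
m\ge c\,K_-\log(eN/K_-),\qquad K_-:=\min\big\{N,\ k\,e^{(1-\varepsilon)\kappa/\alpha}\big\}.
\]
\end{theorem}

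\begin{proof}
By Lemma~\ref{lem:def}, $\df(\Gamma)\le\alpha$. Let $\gamma=\sin(\varepsilon\pi/4)$, and take $R,\eta$ from Lemma~\ref{lem:pack}. If $k>\eta N$, we conclude from $m\ge k$, which holds because $A$ is injective on $\Sigma_k$.

Otherwise, let $n_j=\lfloor kr_\star^j\rfloor$. The ratios $n_{j+1}/n_j$ lie in $[2,10]$ and equal $r_\star+O(r_\star^{-j})$. Let $n=n_J$ be the last term not exceeding $\min(K_-,\eta N)$, so that $n\ge\eta K_-/10$. Since $\sqrt{r_\star-1}=\log r_\star/c_\star$,
\[
\sum_{j<J}\arcsin\Big(\alpha\sqrt{n_{j+1}/n_j-1}\Big)\le\frac\alpha{c_\star}\log\frac nk+O(\alpha)\le(1-\varepsilon)\frac\pi2+O(\alpha).
\]
For small $\alpha$, this is at most $\arccos\gamma\le\arccos\alpha$. The statistic $S_k\in\Sigma_k$ has angle $0$. Applying Lemma~\ref{lem:angle} $J$ times yields a statistic of order $n$ and angle at most $\arccos\gamma$.

The hypotheses of Lemma~\ref{lem:vol} are invariant under translations and dilations of $\Gamma$. Lemmas~\ref{lem:pack} and~\ref{lem:vol}, with $q=\gamma/(8R)$, therefore give $\eta n\log(N/n)\le6m\log(4/q)$. Finally, $\log(N/n)\ge\frac12\log(eN/K_-)$.
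\end{proof}

Any classical restricted isometry property on $\Gamma-\Gamma$ with constant at most $1/2$ implies \eqref{eq:embed} after rescaling $A$.

\section{On the construction of optimal models}\label{sec:upper}

We now build a model that matches Theorem~\ref{th:lower}. The idea is to turn each coordinate axis slowly towards a low-dimensional subspace as the coordinate becomes small. At speed $\tau$ per logarithmic scale, a quarter turn takes a range of amplitudes $e^{\pi/(2\tau)}$ and creates a defect close to $c_\star\tau$. An $\ell^1$ constraint then bounds the number of coordinates that have not completed the turn.

In this section, $\tau>0$ is smaller than a suitable absolute constant, and $\lambda:=\frac14e^{-\pi/(2\tau)}$.

\subsection{A planar region bounded by two spirals}

Let $r_1=\exp(-\tau^{-1}\arctan\tau)$ and $s_1=r_1\sin(\arctan\tau)$. Define
\[
\Theta(r)=\begin{cases}\pi/2,&0\le r\le4\lambda,\\ \tau\log(1/r),&4\lambda\le r\le r_1,\\ \arcsin(s_1/r),&r\ge r_1.\end{cases}
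\]
This function is continuous. Differentiating on each piece shows that
\begin{equation}\label{eq:Theta}
0\le-r\Theta'(r)\le\tau\min(1,1/r),
\end{equation}
and that $H(r):=r\sin\Theta(r)$ is non-decreasing and at most $\tau$. Let
\[
D=\big\{(x,s)\in\R^2:\ s\ge H\big(\sqrt{x^2+s^2}\big)\big\}.
\]
A point of norm $r>0$ belongs to $D$ when its elevation $\arcsin(s/r)$ is at least $\Theta(r)$. The set $D$ is closed and has the following properties.
\begin{itemize}
\item[(D1)] $\{0\}\times[0,\infty)\subset D\subset\R\times[0,\infty)$. If $(x,s)\in D$ and $|x'|\le|x|$, then $(x',s)\in D$.
\item[(D2)] If $(x,s)\in D$ and $x\ne0$, then $s\ge4\lambda$.
\item[(D3)] If $\rho,\rho'>0$ and $w\in\rho D$, then $d(w,\rho'D)\le\tau|\rho'-\rho|\min(1,\|w\|/\rho)$.
\end{itemize}
The first two follow from the monotonicity of $H$ and from $H(r)=r$ on $[0,4\lambda]$. For the third, let $r=\|w\|$. It suffices to rotate $w$ towards the vertical axis by at most $(\Theta(r/\rho')-\Theta(r/\rho))_+$, and \eqref{eq:Theta} gives $0\le r\,\partial_t[\Theta(r/t)]\le\tau\min(1,r/t)$.

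The constant $c_\star$ enters the construction through the next inequality.

\begin{lemma}\label{lem:scalar}
If $Y\ge0$ and $M=\E Y\ge1$, then $\E[Y\log_+Y]\le c_\star M\sqrt{\E Y^2-1}$.
\end{lemma}

\begin{proof}
We may assume that $a=\E[Y1_{Y>1}]>0$. Put $b=\E[Y^21_{Y>1}]/a>1$, $q=a/M\in(0,1]$ and $v=\E Y^2-1$. Jensen's inequality gives $\E[Y\log_+Y]\le Mq\log b$. For $t\in[0,1]$, the Cauchy--Schwarz inequality gives
\[
a^2(b-t)^2=\big(\E[Y1_{Y>1}(Y-t)]\big)^2\le ab\,\E(Y-t)^2\le ab\,\big(v+(1-t)^2\big).
\]
Using $a\ge q$ and $t=b(1-q)/(b-q)$, we get $v\ge q(b-1)^2/(b-q)$. Hence
\[
\frac{q\log b}{\sqrt v}\le\sqrt{q(b-q)}\,\frac{\log b}{b-1}.
\]
If $b\ge2$, then $q(b-q)\le b-1$ and the right-hand side is at most $c_\star$. If $b<2$, it is at most $\frac{b\log b}{2(b-1)}\le\log2\le c_\star$.
\end{proof}

\begin{lemma}\label{lem:D}
We have $\df(D)\le(1+\tau)c_\star\tau$.
\end{lemma}

\begin{proof}
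Let $W=(x,s)\in D$ be random, with norm $r$ and elevation $\theta$. Suppose that $\E W\notin D$ and, by symmetry, that $\E x\ge0$. Let $R$ and $\vartheta$ be the norm and elevation of $\E W$, and let $\gamma=\Theta(R)-\vartheta\in(0,\pi/2]$.

By \eqref{eq:Theta}, $\theta-\vartheta\ge\gamma-\tau\log_+(r/R)$. The sine is non-decreasing and $1$-Lipschitz on $[-\pi/2,\pi/2]$, so
\[
0=\E[s\cos\vartheta-x\sin\vartheta]\ge\E[r\sin(\theta-\vartheta)]\ge\sin\gamma\;\E r-\tau\,\E[r\log_+(r/R)].
\]
Apply Lemma~\ref{lem:scalar} to $Y=r/R$, for which $\E Y\ge1$ and $\E Y^2-1=\sigma(W)^2/R^2$. We obtain $R\sin\gamma\le c_\star\tau\sigma(W)$.

Project $\E W$ onto the ray of elevation $\Theta(R)$. This moves it by $R\sin\gamma$, to a point of norm $R\cos\gamma$. If this point is not the origin, a rotation by at most $\tau\log(1/\cos\gamma)$ brings it into $D$. The corresponding arc has length at most $\tau R(1-\cos\gamma)\le\tau R\sin\gamma$.
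\end{proof}

\subsection{Encoding the vertical coordinates}

We will impose $(x_i,s_i)\in\rho D$ for every $i$, with a common scale $\rho$. The $N$ heights $s_i$ must be stored in a space of small dimension, and we read them with the Lasso. Set
\[
\Lambda=k\tau^{-8},\qquad\omega=\sqrt\Lambda/\tau,\qquad K_0=3\Lambda/\lambda,\qquad K=2K_0\tau^{-4}=24\,k\,\tau^{-12}e^{\pi/(2\tau)} .
\]
Since $\lambda$ is exponentially small, $\lambda\sqrt K\le\tau^2\omega$. Fix $G\in\R^{n\times N}$ with
\begin{equation}\label{eq:RIP}
|\|Gv\|^2-\|v\|^2|\le\tau^2\|v\|^2\qquad(v\in\Sigma_K).
\end{equation}
This matrix is part of the model and is unrelated to $A$. For an auxiliary variable $y\in\R^n$ and $\rho>0$, let
\[
B(y,\rho)=\min_{v\in\R^N}\Big(\|v\|_1+\frac{\|y-Gv\|^2}{2\lambda\rho}\Big).
\]
The function $B$ is jointly convex and non-increasing in $\rho$. A minimizer $v$ satisfies $G^T(y-Gv)=\lambda\rho\zeta$ with $\zeta\in\partial\|\cdot\|_1(v)$. Define the heights by
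\begin{equation}\label{eq:s}
s=v+\lambda\rho(\zeta+\mathbf 1)=G^Ty+(I-G^TG)v+\lambda\rho\mathbf 1 .
\end{equation}
Then $v_i\le s_i\le v_i+2\lambda\rho$, and $s_i=v_i$ when $v_i<0$.

\begin{lemma}\label{lem:lasso}
On $\Omega=\{(y,\rho):\rho>0,\ B(y,\rho)\le\Lambda\rho\}$, the minimizer $v$ is unique, belongs to $\Sigma_{K_0}$, and depends continuously on $(y,\rho)$. For two points of $\Omega$ and any set $J$ of at most $K-2K_0$ indices,
\begin{equation}\label{eq:affine}
\big\|\big(s-s'-G^T(y-y')\big)_J\big\|\le3\tau^2\big(\|y-y'\|+\omega|\rho-\rho'|\big).
\end{equation}
\end{lemma}

\begin{proof}
On $\Omega$, $\|y-Gv\|^2\le2\lambda\Lambda\rho^2$. If $J\subset\supp v$ and $|J|\le K$, then \eqref{eq:RIP} gives
\[
|J|\lambda^2\rho^2=\|(G^T(y-Gv))_J\|^2\le3\lambda\Lambda\rho^2 .
\]
Hence $|\supp v|\le K_0$. For minimizers $v,v'$ at two points of $\Omega$, monotonicity of the subdifferential gives
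\[
\big\langle y-y'-G(v-v'),\,G(v-v')\big\rangle=\lambda\langle\rho\zeta-\rho'\zeta',v-v'\rangle\ge-\lambda\sqrt K\,|\rho-\rho'|\,\|v-v'\| .
\]
With \eqref{eq:RIP}, we get $\|v-v'\|\le2(\|y-y'\|+\omega|\rho-\rho'|)$. This proves uniqueness and continuity. Finally, \eqref{eq:RIP} implies $\|((I-G^TG)(v-v'))_J\|\le\tau^2\|v-v'\|$, and \eqref{eq:affine} follows from \eqref{eq:s}.
\end{proof}

\subsection{The model and its convexity defect}

Equip the triples $p=(x,y,\rho)\in\R^N\times\R^n\times\R$ with the norm $\|p\|^2=\|x\|^2+\|y\|^2+\omega^2\rho^2$. Let $\ell(x)=\min_{|T|=k}\|x_{T^c}\|_1$. For $\rho>0$, define the \emph{slack}
\[
b(p)=\Lambda\rho-B(y,\rho)-\ell(x)/\tau .
\]
If $b(p)\ge0$, then $(y,\rho)\in\Omega$, and we define the \emph{violation}
\[
V(p)=\Big(\sum_iV_i^2\Big)^{1/2},\qquad V_i=d\big((x_i,s_i),\rho D\big).
\]
Let $\Gamma_0$ be the closure of the cone $\{p:\rho>0,\ b(p)\ge0,\ V(p)=0\}$.

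By (D1), $V_i=0$ outside $\supp x\cup\supp v$. By (D2),
\begin{equation}\label{eq:active}
V(p)=0\ \text{ and }\ x_i\ne0\quad\Longrightarrow\quad 0<s_i\le2v_i .
\end{equation}
In particular, the component $x$ of every point of $\Gamma_0$ lies in $\Sigma_{K_0}$. The next lemma shows that the violation bounds the distance to $\Gamma_0$.

\begin{lemma}\label{lem:repair}
If $|\supp x|\le K/2$ and $b(p)\ge2\sqrt k\,V(p)\ge0$, then $d(p,\Gamma_0)\le(1+O(\tau))V(p)$.
\end{lemma}

\begin{proof}
Write $V=V(p)$. Let $(x_i^*,s_i+\Delta_i)$ be a nearest point of $\rho D$ to $(x_i,s_i)$. By (D1), $|x_i^*|\le|x_i|$. Define
\[
x_i'=\operatorname{sign}(x_i^*)\,(|x_i^*|-\tau V_i)_+,\qquad p'=(x',\,y+G\Delta,\,\rho).
\]
Then $(x_i',s_i+\Delta_i)\in\rho D$ and $\supp x'\subset\supp x$. Since $\Delta\in\Sigma_K$, we have $\|p'-p\|\le(1+O(\tau))V$.

\smallskip\noindent\textbf{The new slack.} Let $q_i=\min(V_i,|x_i|)$. The definition of $x'$ gives $|x_i|-|x_i'|\ge\tau q_i$. We claim that
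\[
|v_i+\Delta_i|-|v_i|\le q_i .
\]
If $v_i\ge0$, then $(0,s_i)\in\rho D$, so $|\Delta_i|\le V_i\le|x_i|$. If $v_i<0$, then $s_i=v_i$, so $v_i+\Delta_i\ge0$ and $V_i\le|x_i|+|v_i|$. In this case $|v_i+\Delta_i|\le V_i-|v_i|\le q_i$. This proves the claim.

Use $v+\Delta$ as a competitor in $B(y+G\Delta,\rho)$, and an optimal set $T$ for $\ell(x)$ as a competitor in $\ell(x')$. We get
\[
b(p')\ge b(p)-\sum_iq_i+\sum_{i\notin T}q_i\ge b(p)-\sqrt k\,V\ge\sqrt k\,V .
\]

\smallskip\noindent\textbf{The new violation.} Let $v',s'$ be associated with $p'$, and let $J=\supp x\cup\supp v\cup\supp v'$. Then $|J|\le K/2+2K_0\le K-2K_0$. By \eqref{eq:affine} and \eqref{eq:RIP},
\[
V(p')\le\|(s'-s-\Delta)_J\|=O(\tau^2)V\le\tau V .
\]
So $p'$ satisfies the hypotheses again. Iterating gives a sequence of total length $(1+O(\tau))V$, with $\rho$ fixed. By continuity, its limit has $b\ge0$ and zero violation.
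\end{proof}

\begin{lemma}\label{lem:model}
We have $\Sigma_k\times\{0\}\times\{0\}\subset\Gamma_0$ and $\df(\Gamma_0)\le c_\star\tau+O(\tau^2)$.
\end{lemma}

\begin{proof}
For $x\in\Sigma_k$, the point $(x,0,\rho)$ has slack $\Lambda\rho$ and heights $\lambda\rho\mathbf 1$. Its violation is at most $\sqrt k\,\tau\rho$, because $H\le\tau$. Apply Lemma~\ref{lem:repair} and let $\rho\to0$ to obtain the inclusion.

Now let $X=(x,y,\rho)$ be random, with mean $(\bar x,\bar y,\bar\rho)$ and $\sigma=\sigma(X)$. By density, we may assume that $\rho>0$, $b(X)\ge0$ and $V(X)=0$.

\smallskip\noindent\textbf{A point near the mean with enough slack.} Let $I=\{i:\mathbb P(x_i\ne0)\ge\tau^4\}$, so that $|I|\le K_0\tau^{-4}=K/2$. For $i\notin I$, the Cauchy--Schwarz inequality gives $\bar x_i^2\le\tau^4\E x_i^2$. Hence $\|\bar x_{I^c}\|\le2\tau^2\sigma$. Set
\[
p=(\bar x_I,\bar y,\rho'),\qquad\rho'=\bar\rho+\frac{2\sqrt k\,\sigma}{\tau\Lambda}.
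\]
As $\omega(\rho'-\bar\rho)=2\tau^2\sigma$, we have $\|p-\E X\|\le3\tau^2\sigma$ and $\E\|X-p\|^2\le2\sigma^2$.

The function $\ell$ is the $\ell^1$ norm minus a $\sqrt k$-Lipschitz function. So $\ell(\bar x_I)\le\ell(\bar x)\le\E\ell(x)+\sqrt k\,\sigma$. Also $B(\bar y,\rho')\le\E B(y,\rho)$. Therefore $b(p)\ge\sqrt k\,\sigma/\tau$.

\smallskip\noindent\textbf{The violation of $p$.} Let $J=I\cup\supp v(\bar y,\rho')$. Let $W=(x_i,s_i)_{i\in J}$ be the random family of pairs associated with $X$, and $w$ the family associated with $p$. Then $V(p)=d(w,(\rho'D)^J)$. By \eqref{eq:affine},
\[
W=w+\big((x-\bar x)_J,\,(G^T(y-\bar y))_J\big)+Z,\qquad\E\|Z\|^2=O(\tau^4\sigma^2).
\]
With \eqref{eq:RIP}, this gives $\|\E W-w\|=O(\tau^2\sigma)$ and $\sigma(W)\le(1+O(\tau^2))\sigma$.

The pairs of $W$ with $x_i=0$ belong to $\rho'D$. For the others we use (D3) and \eqref{eq:active}, bounding the minimum in (D3) by $1$ on the $k$ largest entries of $x$:
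\[
d\big(W,(\rho'D)^J\big)^2\le\tau^2|\rho'-\rho|^2\Big(k+\frac{\ell(x)+2\|v\|_1}\rho\Big)\le3\Lambda\tau^2|\rho'-\rho|^2\le3\tau^4\|X-p\|^2 .
\]
Lemma~\ref{lem:D} and items 2 and 3 of Lemma~\ref{lem:def} now give $V(p)\le(c_\star\tau+O(\tau^2))\sigma$. In particular $b(p)\ge2\sqrt k\,V(p)$. Lemma~\ref{lem:repair} yields $d(\E X,\Gamma_0)\le(c_\star\tau+O(\tau^2))\sigma$.
\end{proof}

It remains to place $\Gamma_0$ inside $\R^N$.

\begin{theorem}[Upper bound]\label{th:upper}
For every $\varepsilon\in(0,1)$ there is $\alpha_0>0$ such that the following holds for $0<\alpha\le\alpha_0$ and $1\le k\le N$. Let $K_+:=\min\{N,\ k\,e^{(1+\varepsilon)\kappa/\alpha}\}$. There are a closed cone $\Gamma\subset\R^N$, a subspace $E$ and a generalized projection $P$ onto $\Gamma$ with
\[
\Sigma_k\subset\Gamma\subset\Sigma_{K_+}+E,\qquad\dim E\le K_+\log(eN/K_+),\qquad\beta_\Gamma(P)^2\le1+\alpha^2 .
\]
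\end{theorem}

\begin{proof}
If $K_+=N$, take $\Gamma=\R^N$ and $E=\{0\}$. Otherwise choose $\tau=\alpha/((1+\varepsilon/2)c_\star)$. Then $K/K_+=24\tau^{-12}e^{-\varepsilon\kappa/(2\alpha)}$, which tends to $0$ faster than any power of $\tau$. By (G1), there is $G$ satisfying \eqref{eq:RIP} with $n=\lceil C_0\tau^{-4}K\log(eN/K)\rceil$ rows. Since $\log(eN/K)\le\log(eK_+/K)\log(eN/K_+)$, for small $\alpha$ we have
\[
n+1\le\tau^8K_+\log(eN/K_+)\le\tau^8N .
\]
Let $E$ be the row space of an $(n+1)\times N$ Gaussian matrix satisfying (G1) on $\Sigma_K$ and (G2). The orthogonal projection of any $x\in\Sigma_K$ onto $E$ has norm $O(\sqrt{n/N})\|x\|\le\tau^3\|x\|$.

Let $\iota:\R^{n+1}\to E$ be a linear isometry, and put $\Psi(x,y,\rho)=x+\iota(y,\omega\rho)$. Then $|\|\Psi h\|^2-\|h\|^2|\le\tau^3\|h\|^2$ on $\Gamma_0-\Gamma_0$. The cone $\Gamma=\Psi\Gamma_0$ satisfies the stated inclusions. By Lemma~\ref{lem:model} and item 4 of Lemma~\ref{lem:def}, it is closed and
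\[
\df(\Gamma)\le c_\star\tau+O(\tau^2)\le(1-\varepsilon/4)\alpha .
\]
Theorem~\ref{th:proj} provides $P$.
\end{proof}

By (G1), a Gaussian matrix with $O(K_+\log(eN/K_+))$ rows has classical restricted isometry constant at most $1/2$ on $\Gamma-\Gamma$. Theorems~\ref{th:lower} and~\ref{th:upper} therefore match, including the constant in the exponent.

\section{Application to generalized projected gradient descent}\label{sec:gpgd}

\subsection{The least number of measurements}

Let $m^\star(N,k)$ be the least $m$ for which there exist a model $\Gamma\supset\Sigma_k$, a generalized projection $P$ onto $\Gamma$, a matrix $A\in\R^{m\times N}$ and a step size $\mu$ with $\delta_\Gamma(\mu A^TA)\,\beta_\Gamma(P)<1$. If $\Gamma$ is restricted to finite unions of subspaces, then $m>N/2$ by Lemma~\ref{lem:union} and \eqref{eq:ratio}. General models do better.

\begin{theorem}[Optimal undersampling]\label{th:m}
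As $N/k\to\infty$,
\[
m^\star(N,k)=\big(\kappa^2+o(1)\big)\frac N{\log^2(N/k)},\qquad\kappa^2\approx1.598 .
\]
\end{theorem}

\begin{proof}
Let $L=\log(N/k)$ and fix $\varepsilon\in(0,1/2)$.

\smallskip\noindent\textbf{Lower bound.} Suppose that $\delta\beta<1$ with $m\le(1-2\varepsilon)^2\kappa^2N/L^2$, and that $L$ is large. As $\beta\ge1$ and $\delta^2\ge1-m/N$, we can write $\delta^2=1/(1+\alpha^2)$ with $0<\alpha^2\le m/(N-m)$. Then $\beta^2\le1+\alpha^2$ and $\alpha\le(1-\varepsilon)\kappa/L$, so $K_-=N$. By \eqref{eq:Pi}, a matrix whose rows form an orthonormal basis of the row space of $A$ satisfies \eqref{eq:embed}. Theorem~\ref{th:lower} gives $m\ge cN$ with $c$ depending only on $\varepsilon$. This is false for large $L$.

\smallskip\noindent\textbf{Upper bound.} Take $\alpha=(1+2\varepsilon)\kappa/L$, the pair $(\Gamma,P)$ of Theorem~\ref{th:upper}, and $m=\lceil(1+\varepsilon)\alpha^2N\rceil$. Here $K_+=Ne^{-\varepsilon L/(1+2\varepsilon)}$. The set $\Gamma-\Gamma$ lies in a union of at most $e^d$ subspaces of dimension at most $d$, with $d=3K_+\log(eN/K_+)=o(m)$.

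By (G1) and (G2), some $G\in\R^{m\times N}$ of rank $m$ has $\|Gh\|^2\ge(1-o(1))\|h\|^2$ on $\Gamma-\Gamma$ and $\|G\|_{\mathrm{op}}^2\le(1+o(1))N/m$. Let the rows of $A$ be an orthonormal basis of its row space, and take $\mu=1$. Since $\|Ah\|\ge\|Gh\|/\|G\|_{\mathrm{op}}$ and $\|(I-A^TA)h\|^2=\|h\|^2-\|Ah\|^2$,
\[
\delta^2\beta^2\le\big(1-(1+\varepsilon-o(1))\alpha^2\big)(1+\alpha^2)\le1-(\varepsilon-o(1))\alpha^2<1 .
\]
Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\subsection{Discussion}

At any fixed factor above the threshold, the last display shows that GPGD halves the error every $C\log^2(N/k)$ iterations, with $C$ depending on that factor. The lower bound in Theorem~\ref{th:m} concerns the sufficient condition $\delta\beta<1$. It does not say that GPGD fails below the threshold: iterative hard thresholding converges with $O(k\log(eN/k))$ Gaussian measurements \cite{FR}. It says that no choice of model or projection lets these two constants alone account for that regime.

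Theorem~\ref{th:lower} does not depend on this particular definition of $\delta$, and it assumes nothing on how $P$ is obtained. It therefore applies to any learned projection that fixes the sparse vectors. If training brings its restricted Lipschitz constant down to $\sqrt{1+\alpha^2}$, its fixed point set needs exponentially more measurements in $1/\alpha$, until the order of $N$ is reached.

The upper bound has limitations. The model is a cone but is not symmetric, which \cite[Theorem 2.1]{TAG} allows. Its projection is given by a minimization for which we do not provide an efficient algorithm. The polynomial factors in $1/\tau$ are large, so the result is an asymptotic one.

\section{Conclusion}

We have determined the leading exponent of the cost of a restricted Lipschitz constant close to $1$ for models containing the sparse vectors. This gives the exact asymptotic undersampling ratio that the condition $\delta\beta<1$ can certify. In both results, the factor $\pi/2$ in $\kappa$ is the angle through which the model must turn away from dense vectors, and $c_\star$ is the least convexity defect per unit of turning speed.

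It remains open whether symmetric models attain the same constant, whether the same law holds for low-rank matrices, and whether an optimal model admits a fast projection.

\end{document}
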